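# A Short Convergence Proof for the Iterative Approximation of Average Cost Optimal (s,S) Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Summary.** The subject of this paper is the periodic review inventory model with discrete demand, a fixed lead time, backlogging, a set-up cost, and a quasiconvex holding and shortage cost that is sufficiently large outside a finite interval. For this model Tijms showed that successive approximation with a varying discount factor yields upper and lower bounds on the minimal average cost. Under either of two conditions he showed that the bounds converge and that the (s,S) policies produced are eventually optimal. The first condition asks that the discount factors tend to 1 slowly and regularly. The second has no discounting and asks that a sufficiently large demand be possible. We give a short, self-contained proof of this theorem. One explicit inequality, obtained from the recursion itself, settles both cases. Neither the average cost optimality equation nor the existence of an optimal (s,S) policy is used. The latter follows as a consequence.

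## 1. The model and preliminaries

The model and notation are those of [*Tijms*, 1973]. Successive demands are independent copies of a non-negative integer random variable $D$ with finite, positive mean, and shortages are backlogged. The state $i$ is the stock on hand plus on order at a review. It may be raised to any integer $k\ge i$ at cost $K\delta(k-i)+L(k)$, and the next state is then $k-D$. Here $K\ge0$, $\delta(0)=0$, and $\delta(j)=1$ for $j\ge1$. The finite number $L(k)\ge0$ is the expected holding and shortage cost one lead time later. The lead time plays no other role.

For some integer $S_0$, the function $L$ is assumed to be non-increasing on $k\le S_0$ and non-decreasing on $k\ge S_0$. It is also assumed that $L(k)>K+L(S_0)$ when $|k|$ is large. Thus there are integers $r\le S_0\le R$ such that
$$L(k)\le K+L(S_0)\quad\text{if and only if}\quad r\le k\le R .$$

For $s\le S$, the $(s,S)$ policy raises the state to $S$ when $i<s$ and orders nothing otherwise. The process regenerates at each order, so the long-run average expected cost $a(s,S)$ of this policy exists and does not depend on the initial state [*Veinott-Wagner*, 1965]. Put $g=\inf_{s\le S}a(s,S)$. A policy is *average cost optimal* if from no initial state does any policy, of whatever form, have a smaller long-run average expected cost.

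Given numbers $\alpha_n\in[0,1]$, the iterative method starts from $f_0=0$ and computes
$$G_n(k)=L(k)+\alpha_nEf_{n-1}(k-D),\qquad f_n(i)=\inf_{k\ge i}\{K\delta(k-i)+G_n(k)\}.\tag{1}$$
Whatever can be reached from a higher state can be reached from a lower one by a single order. Hence
$$f_n(i)\le K+f_n(k)\qquad\text{for } i\le k.\tag{2}$$

The policies produced by the method are described by a result of *Veinott* [1966], due to *Scarf* [1960] for convex $L$. Tijms quotes it, and we include the proof for completeness.

**Lemma 1:**

For $n\ge1$ there is a smallest minimizer $S_n$ of $G_n$, and a smallest integer $s_n$ with $G_n(s_n)\le K+G_n(S_n)$. They satisfy $r\le s_n\le S_n\le R$, and
$$f_n(i)=K+G_n(S_n)\ \text{ for } i<s_n,\qquad f_n(i)=G_n(i)\ \text{ for } i\ge s_n.\tag{3}$$

**Proof:**

Suppose that $f_{n-1}$ is finite, constant on $i<r$, and non-increasing on $i\le S_0$, as $f_0$ is. Then $G_n$ is finite. By this monotonicity and by (2), respectively,
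$$\begin{aligned}G_n(i)-G_n(k)&\ge L(i)-L(k)\ge0&&\text{for } i\le k\le S_0,\\ G_n(k)-G_n(i)&\ge L(k)-L(i)-K\ge-K&&\text{for } S_0\le i\le k.\end{aligned}$$
In particular, $G_n(i)>K+G_n(S_0)$ for $i<r$, and $G_n(k)>G_n(S_0)$ for $k>R$. So $s_n$ and $S_n$ exist and obey the stated bounds.

The second line gives $f_n(i)=G_n(i)$ for $i\ge S_0$. By the first line $G_n$ has a minimizer at or above $S_0$, so $f_n(i)=\min\{G_n(i),K+G_n(S_n)\}$ for $i\le S_0$. Comparing the two formulas at $S_0$ shows that $s_n\le S_0$. Since $G_n$ is non-increasing on $i\le S_0$, we obtain (3), and $f_n$ inherits the properties assumed for $f_{n-1}$. ∎

*Tijms* [1973] derives his main theorem from the convergence of the suitably centred functions $f_n$. He obtains that convergence from two general theorems on Markov decision processes, one by *Hordijk-Tijms* [1975] and one by *Lanery* [1967]. He also uses the optimality of $(s,S)$ policies [*Iglehart*, 1963; *Johnson*, 1968].

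The closest later work known to us is [*Lee-Ryu*, 2025]. It analyses the iteration of *Halpern* [1967] for finite average reward problems, and (1) is such an iteration in the variable $\alpha_{n+1}f_n$. Its estimates start from a solution of the average cost optimality equation. That solution has to be supplied by the general theory or by an inventory argument such as that of *Zheng* [1991].

Both routes therefore solve the infinite period problem before studying the iteration. The proof below omits this stage. It needs only the fact that the oscillation of $f_n$ on $i\le R$ stays bounded, and this follows by induction from the definition of $r$ and $R$.

## 2. Convergence of the bounds and of the (s,S) policies

The two conditions of [*Tijms*, 1973] are as follows.

**Condition 1:**

(i) $0<\alpha_n<1$ for all $n$; (ii) $\alpha_n\to1$; (iii) $\alpha_1\cdots\alpha_n\to0$; (iv) $\sum_{j=2}^n\alpha_j\cdots\alpha_n|\alpha_j-\alpha_{j-1}|\to0$.

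**Condition 2:**

(i) $\alpha_n=1$ for all $n$; (ii) $P\{D>R-r\}>0$.

From now on $f_n$ is regarded as an element of the space $\mathcal V$ of real functions on $\{i\le R\}$ that are constant on $\{i<r\}$. Such a function takes finitely many values, and its span $\operatorname{sp}(v)=\max v-\min v$ is a seminorm. Define $T:\mathcal V\to\mathcal V$ by
$$Tv(i)=\min_{\max(i,r)\le k\le R}\{K\delta(k-i)+L(k)+Ev(k-D)\}.$$
The map $T$ is monotone and commutes with the addition of constants. By Lemma 1,
$$f_n=T(\alpha_nf_{n-1}).\tag{4}$$
Finally, put
$$d_n=f_n-\alpha_nf_{n-1},\qquad p=P\{D\ge1\}>0,\qquad \rho=P\{D\le R-r\},\qquad B=K+(R-r+1)K/p .$$

**Theorem 1:**

For any sequence $\{\alpha_n\}$ in $[0,1]$ and all $n\ge1$, we have $\operatorname{sp}(f_n)\le B$ and $\operatorname{sp}(d_n)\le B\varepsilon_n$, where
$$\varepsilon_n=(1-\alpha_n)+\rho^{\,n-1}\alpha_1\cdots\alpha_n+\sum_{j=2}^n\rho^{\,n-j+1}\alpha_j\cdots\alpha_n|\alpha_j-\alpha_{j-1}|.\tag{5}$$

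**Proof:**

Let $w_n=f_n-\min f_n$. By (3), $\min f_n=G_n(S_n)\ge L(S_0)+\alpha_n\min f_{n-1}$. For $r\le i\le R$ we have $f_n(i)\le G_n(i)$ and $L(i)\le K+L(S_0)$. Together with (3), these facts give
$$w_n(i)=K\ \text{ for } i<r,\qquad w_n(i)\le K+Ew_{n-1}(i-D)\ \text{ for } r\le i\le R.$$
Let $h(i)=K+\max(i-r+1,0)K/p$. From a state $i\ge r$, a positive demand lowers $h$ by at least $K/p$, so $K+Eh(i-D)\le h(i)$. As $w_0=0$, induction gives $w_n\le h$. Hence $\operatorname{sp}(f_n)\le h(R)=B$.

Next let $u,v\in\mathcal V$. Every value of $Tu-Tv$ lies between the least and the greatest of the numbers $E[(u-v)(k-D)]$, $r\le k\le R$. On the event $D>R-r$, the quantity $(u-v)(k-D)$ is the same for all these $k$. Therefore
$$\operatorname{sp}(Tu-Tv)\le\rho\operatorname{sp}(u-v).\tag{6}$$

Put $e_n=\alpha_n\operatorname{sp}(f_n-f_{n-1})$, so that $e_1\le\alpha_1B$. For $n\ge2$,
$$\alpha_nf_{n-1}-\alpha_{n-1}f_{n-2}=\alpha_{n-1}(f_{n-1}-f_{n-2})+(\alpha_n-\alpha_{n-1})f_{n-1},$$
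and so (4) and (6) give
$$e_n\le\rho\,\alpha_n\big(e_{n-1}+B|\alpha_n-\alpha_{n-1}|\big).\tag{7}$$
Iterating (7) bounds $e_n$ by $B$ times the last two terms of (5). Since $d_n=\alpha_n(f_n-f_{n-1})+(1-\alpha_n)f_n$, we have $\operatorname{sp}(d_n)\le e_n+(1-\alpha_n)B\le B\varepsilon_n$. ∎

We can now prove the main theorem, which is Theorem 2 of [*Tijms*, 1973].

**Theorem 2:**

Let $r_1=s_1$ and $r_n=\min(s_{n-1},s_n)$ for $n\ge2$, and put
$$L_n=\min\{d_n(i)\mid r_n-1\le i\le R\},\qquad U_n=\max\{d_n(i)\mid r_n-1\le i\le S_n\}.$$

(a) For any sequence $\{\alpha_n\}$ in $[0,1]$ and all $n\ge1$, $L_n\le g\le a(s_n,S_n)\le U_n$.

(b) Under Condition 1 or Condition 2, $L_n\to g$ and $U_n\to g$.

(c) Under Condition 1 or Condition 2, the $(s_n,S_n)$ policy is average cost optimal for all large $n$.

**Proof:**

(a) Fix $n$ and let $v=\alpha_nf_{n-1}$, so that $Tv=f_n=v+d_n$ and $\operatorname{sp}(v)\le B$. By (3), $d_n$ is constant on $i<r_n$. Hence $d_n\ge L_n$ on $i\le R$, and $d_n\le U_n$ on $i\le S_n$.

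Start the $(s_n,S_n)$ policy in state $S_n$. Its states $i_1,i_2,\dots$ never exceed $S_n$. By (3), its cost in period $t$ is
$$f_n(i_t)-E[v(i_{t+1})\mid i_t]\ \le\ U_n+v(i_t)-E[v(i_{t+1})\mid i_t].$$
Summing, the expected cost of $m$ periods is at most $mU_n+B$. Thus $g\le a(s_n,S_n)\le U_n$.

Let $F_m(i)$ be the least expected cost of $m$ periods from state $i$, over all policies. By backward induction, $F_m$ is the $m$-th iterate of (1) with all discount factors equal to 1. So $F_m=T^m0$ on $i\le R$, by (4). From $0\ge v-\max v$ and $Tv\ge v+L_n$ we get
$$T^m0\ \ge\ v-\max v+mL_n\ \ge\ mL_n-B .$$
For $i>R$, (2) gives $F_m(i)\ge F_m(R)-K$. Consequently
$$\liminf_{m\to\infty}F_m(i)/m\ge L_n\qquad\text{for every integer } i.\tag{8}$$
No policy has average cost below $L_n$, and in particular $g\ge L_n$.

(b) By Theorem 1, $U_n-L_n\le\operatorname{sp}(d_n)\le B\varepsilon_n$. Under Condition 1 the three terms of (5) tend to zero, by (ii), (iii) and (iv) respectively. Under Condition 2, $\varepsilon_n=\rho^{\,n-1}$ with $\rho<1$. Now apply (a).

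(c) By (a) and (b), $a(s_n,S_n)\to g$. This sequence takes finitely many values because $r\le s_n\le S_n\le R$, so it equals $g$ for all large $n$. By (8) and (b), no policy has average cost below $g$ from any initial state. ∎

**Remark 1:**

Condition 1 can always be met, for instance by $\alpha_n=n/(n+1)$ (see Section 3). Part (c) thus also proves that this model has an average cost optimal $(s,S)$ policy with $r\le s\le S\le R$.

The individual devices used above are known. Bounds of the type in (a) go back to *Odoni* [1969], and span estimates like (6) to *White* [1963] and *Hübner* [1977]. Comparing consecutive iterates, as in (7), is the usual way of treating Halpern's iteration [*Wittmann*, 1992; *Sabach-Shtern*, 2017]. The function $h$ estimates the cost accumulated until the stock falls below $r$, and related renewal estimates for discounted value functions are used in [*Feinberg-Lewis*, 2018]. The contribution here is to apply such an estimate to the iterates themselves. It then replaces the optimality equation, and the single recursion (7) replaces both of the limit theorems on which the original proof rests.

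## 3. Asymptotic considerations

Nothing in this section is needed for Theorem 2. We first note what the inequality $U_n-L_n\le B\varepsilon_n$ says about the speed of the method. Under Condition 2 the gap is at most $B\rho^{\,n-1}$.

Now take $\alpha_n=1-t_n$, with $t_n=(n+1)^{-b}$ and $0<b\le1$. Then $\alpha_1\cdots\alpha_n\le1/(n+1)\le t_n$. Hence $\varepsilon_n\le2t_n+\sigma_n$, where $\sigma_n$ is the sum in Condition 1(iv).

For $b=1$ we find $\sigma_n=(n+1)^{-1}\sum_{j=2}^n(j+1)^{-1}\le t_n\ln n$.

For $b<1$, put $C=b/(1-b)$ and $\Delta_n=t_{n-1}-t_n$. Since $(n+1)^b-n^b\le b$, we have $\Delta_n\le b\,t_{n-1}t_n$. Now $\sigma_1=0$, and if $\sigma_{n-1}\le Ct_{n-1}$, then
$$\sigma_n=(1-t_n)(\sigma_{n-1}+\Delta_n)\le Ct_n+(C+1)\Delta_n-Ct_{n-1}t_n\le Ct_n .$$

So Condition 1 holds for every $b\in(0,1]$. The gap is $O(n^{-1}\ln n)$ for $b=1$ and $O(n^{-b})$ for $b<1$. For $1/2<b<1$ this is smaller than the order $n^{1-2b}$ suggested in [*Tijms*, 1973, Section 3].

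For completeness we also recover Theorem 1 of [*Tijms*, 1973], the auxiliary result that Section 2 bypasses. Under Condition 2 it is now immediate. Under Condition 1 we claim no simplification. That case is contained in the theorem of *Hordijk-Tijms* [1975], and the proof below is the classical comparison with discounted values, based on the rationality argument of *Blackwell* [1962].

**Theorem 3:**

Let $\gamma_0=0$ and $\gamma_n=1+\alpha_n\gamma_{n-1}$. Under Condition 1 or Condition 2, $f_n(i)-\gamma_ng$ has a finite limit for each $i\le R$.

**Proof:**

Write $\|\cdot\|$ for the maximum norm on $\mathcal V$. Theorem 2(a) gives $\min d_n\le g\le\max d_n$, so $\|d_n-g\|\le B\varepsilon_n$. Under Condition 2, $f_n-\gamma_ng=\sum_{m=1}^n(d_m-g)$, and this series converges geometrically.

For Condition 1, first fix $\alpha\in(0,1)$. The map $v\mapsto T(\alpha v)$ is a contraction, so the iterates (4) with constant factor $\alpha$ tend to its fixed point $v_\alpha$, and $d_n\to(1-\alpha)v_\alpha$. Theorems 1 and 2(a) give $\operatorname{sp}(v_\alpha)\le B$ and $\min v_\alpha\le g/(1-\alpha)\le\max v_\alpha$. Hence $u_\alpha=v_\alpha-g/(1-\alpha)$ satisfies
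$$\|u_\alpha\|\le B,\qquad u_\alpha=T(\alpha u_\alpha)-g .$$

Identify $\mathcal V$ with the vectors indexed by $r-1,\dots,R$. Each of the finitely many ways of choosing $k$ as a function of $i$ in the definition of $T$ has a cost vector $c$ and a stochastic matrix $Q$. For each of them $u_\alpha\le c-g+\alpha Qu_\alpha$, so $u_\alpha\le(I-\alpha Q)^{-1}(c-g)$, with equality for a minimizing choice. Thus $u_\alpha(i)$ is the minimum of finitely many rational functions of $\alpha$.

Distinct rational functions agree at only finitely many points, so on some interval $[\beta,1)$ each $u_\alpha(i)$ is a single rational function. Being bounded, it has no pole in $[\beta,1]$. Therefore $u_\alpha$ is Lipschitz on $[\beta,1)$, with constant $M$ say, and has a limit as $\alpha\to1$.

The functions $y_n=f_n-\gamma_ng$ satisfy $y_n=T(\alpha_ny_{n-1})-g$. Hence $x_n=\|y_n-u_{\alpha_n}\|$ satisfies, for all large $n$,
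$$x_n\le\alpha_n\|y_{n-1}-u_{\alpha_n}\|\le\alpha_n\big(x_{n-1}+M|\alpha_n-\alpha_{n-1}|\big).$$
Iterating and using Condition 1 gives $x_n\to0$, so $y_n\to\lim_{\alpha\to1}u_\alpha$. ∎

## References

*Blackwell, D.*: Discrete Dynamic Programming, Annals of Mathematical Statistics, 33, 719-726, 1962.

*Feinberg, E.A.* and *M.E. Lewis*: On the Convergence of Optimal Actions for Markov Decision Processes and the Optimality of (s,S) Inventory Policies, Naval Research Logistics, 65, 619-637, 2018.

*Halpern, B.*: Fixed Points of Nonexpanding Maps, Bulletin of the American Mathematical Society, 73, 957-961, 1967.

*Hordijk, A.* and *H.C. Tijms*: A Modified Form of the Iterative Method of Dynamic Programming, Annals of Statistics, 3, 203-208, 1975 (earlier version: Report BW 21/73, Mathematisch Centrum, Amsterdam).

*Hübner, G.*: Improved Procedures for Eliminating Suboptimal Actions in Markov Programming by the Use of Contraction Properties, in: Transactions of the Seventh Prague Conference, 257-263, 1977.

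*Iglehart, D.L.*: Dynamic Programming and Stationary Analysis of Inventory Problems, Chap. 1 in: *H. Scarf, D. Gilford* and *M. Shelly* (eds.), Multistage Inventory Models and Techniques, Stanford Univ. Press, 1963.

*Johnson, E.L.*: On (s,S) Policies, Management Science, 15, 80-101, 1968.

*Lanery, E.*: Etude Asymptotique des Systèmes Markoviens à Commande, Revue Française d'Informatique et de Recherche Opérationnelle, 1, No. 5, 3-56, 1967.

*Lee, J.* and *E.K. Ryu*: Optimal Non-Asymptotic Rates of Value Iteration for Average-Reward Markov Decision Processes, arXiv:2504.09913, 2025.

*Odoni, A.R.*: On Finding the Maximal Gain for Markov Decision Processes, Operations Research, 17, 857-860, 1969.

*Sabach, S.* and *S. Shtern*: A First Order Method for Solving Convex Bilevel Optimization Problems, SIAM Journal on Optimization, 27, 640-660, 2017.

*Scarf, H.*: The Optimality of (S,s) Policies in the Dynamic Inventory Problem, Chap. 13 in: *K.J. Arrow, S. Karlin* and *P. Suppes* (eds.), Mathematical Methods in the Social Sciences, Stanford Univ. Press, 1960.

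*Tijms, H.C.*: An Iterative Method for Approximating Average Cost Optimal (s,S) Inventory Policies, Report BW 23/73, Mathematisch Centrum, Amsterdam, 1973.

*Veinott, A.F., Jr.*: On the Optimality of (s,S) Inventory Policies: New Conditions and a New Proof, SIAM Journal on Applied Mathematics, 14, 1067-1083, 1966.

*Veinott, A.F., Jr.* and *H.M. Wagner*: Computing Optimal (s,S) Inventory Policies, Management Science, 11, 525-552, 1965.

*White, D.J.*: Dynamic Programming, Markov Chains, and the Method of Successive Approximations, Journal of Mathematical Analysis and Applications, 6, 373-376, 1963.

*Wittmann, R.*: Approximation of Fixed Points of Nonexpansive Mappings, Archiv der Mathematik, 58, 486-491, 1992.

*Zheng, Y.-S.*: A Simple Proof for Optimality of (s,S) Policies in Infinite-Horizon Inventory Systems, Journal of Applied Probability, 28, 802-810, 1991.
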